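# Local Denoisers, Local Edits? A Half-Exponential Threshold for Background Preservation in Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inversion-based editing should change one region of an image and leave the rest alone. One reason to expect this is that denoisers are approximately local. We determine how local they must be. Suppose that, away from the edited region, a denoiser with receptive field $r$ reproduces the source and editing velocities with mean squared error $1/H(r)$ per pixel. The threshold is *half-exponential* growth, $H(H(r))\approx e^r$. Above it, an edit of an $N$-pixel image stays within distance $N^{o(1)}$ of the region. This needs no Lipschitz, log-concavity or Markov assumption, and it allows delayed injection and masked guidance. Below it, and in particular for every power law, the conclusion fails. There are a source and a target that differ in one pixel and have the same background law, yet exact inversion and generation cause squared background error $N^{1-o(1)}$.

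## 1 Introduction

Flow models edit a real image by inverting it under a source prompt and regenerating it under a target prompt. UniEdit-Flow (Jiao et al., 2025) improves both steps. Uni-Inv reduces the reconstruction error, and Uni-Edit combines delayed injection with a mask computed from the velocity difference. The aim is to preserve the regions that the edit does not concern. The evidence for this preservation is empirical.

A small velocity difference in the background does not by itself give a small change there. Two effects compete:

1. *Attenuation.* If the denoiser is nearly local, the edit reaches distant pixels only weakly.
2. *Amplification.* Generation can magnify a weak perturbation. A mean squared loss hardly registers the rare patches in which this happens.

We resolve this competition for general bounded data. Theorem 4.1 turns mean-square locality of the velocities into pixelwise preservation of the background. Theorem 4.2 gives a matching counterexample, in which neither numerical nor learning error plays a role. Together they locate a sharp threshold between polynomial and stretched-exponential decay (Corollary 4.3).

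## 2 Related Work

**Inversion and Editing.** Masks built from differences of predictions go back to Couairon et al. (2022). Jiao et al. (2025) bound the local inversion error for Lipschitz velocities, and Dao et al. (2026) bound inversion error and trajectory divergence. Chewi et al. (2025, 2026) prove stability of the flow map of Kim & Milman (2012) under changes of the target. They use whole-image norms and assume that one target is regular. Zhang et al. (2025) show that generation is unstable at images of low model density. Our counterexample concerns the model's own typical samples.

**Local Denoisers.** Kamb & Ganguli (2025) explain the outputs of convolutional diffusion models by local denoisers. Gottwald et al. (2025) and Hu et al. (2025) study when local denoisers generate approximately the right law. Editing requires more, namely a comparison of two trajectories with the same latent.

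**Techniques.** Our upper bound combines the iteration of Lieb & Robinson (1972) with Lipschitz estimates that hold only at typical points, in the spirit of Marchioro et al. (1978) and Crippa & De Lellis (2008). The counterexample uses random coding (Shannon, 1957; Han & Verdú, 1993). It exploits the sudden capture of a trajectory by one codeword, a transition studied by Biroli et al. (2024).

## 3 Background

### 3.1 Flow Matching

The pixels form a square grid of size $N$ with the $\ell^\infty$ distance. An image is $X+g$, where $|X_i|\le N$ and $g$ is independent standard Gaussian noise. Thus intensities are measured in units of a noise floor. The law of $X$ is otherwise arbitrary.

Let $Z_t$ be the exact rectified flow, with data at $t=0$ and noise at $t=1$. Put
$$s=1+\frac{t^2}{(1-t)^2},\qquad y=\frac{Z_t}{1-t},\qquad \lambda=s^{-1/2},\qquad \xi=\lambda y .$$
The flow becomes
$$\frac{d\xi}{d\lambda}=D(\xi,\lambda):=\mathbb E[X\mid \lambda X+g=\xi],\qquad 0\le\lambda\le1. \tag{1}$$
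If $\xi(0)$ is standard Gaussian, then $\xi(\lambda)$ has the law of $\lambda X+g$. Since $\nabla D=\lambda\operatorname{Cov}(X\mid\xi)\succeq0$, the distance between two solutions is nondecreasing in $\lambda$.

### 3.2 Delayed Injection and Guidance

Let $D^S,D^T$ be the source and target denoisers. Draw a source image $x$, and let $\xi$ be its trajectory under $D^S$, so that $\xi(1)=x$. An *edit* is $x'=\xi'(1)$, where
$$\xi'(0)=\xi(0),\qquad \dot\xi'=D^S(\xi')+\omega\odot\big(D^T(\xi')-D^S(\xi')\big). \tag{2}$$
The weights satisfy $|\omega_i|\le N$ and may depend on time and on the image. The *plain edit* has $\omega\equiv1$. Delayed injection sets $\omega=0$ initially. Uni-Edit, in continuous time, corresponds to a particular choice of the later weights.

## 4 Results

### 4.1 Background Preservation

The best source denoiser with receptive field $r$ is
$$D_i^r(\xi,\lambda)=\mathbb E^S[X_i\mid \xi_j:\operatorname{dist}(i,j)\le r].$$
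A *profile* is a positive nondecreasing function $H$ with $r\le H(r)\le e^r$ for large $r$. An edit is **$H$-local** around a set of pixels $F$ if, for every integer $r\ge1$,
$$\frac1N\sum_{\operatorname{dist}(i,F)>r}\mathbb E\int_0^1\Big[\big(\dot\xi_i-D_i^r(\xi)\big)^2+\big(\dot\xi'_i-D_i^r(\xi')\big)^2\Big]d\lambda\le\frac1{H(r)}. \tag{3}$$
For the plain edit, the two terms are the excess denoising losses of $D^r$ on source data and on target data.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every profile $H$ and all large $N$. Let $r_0$ be the least integer with $H(r_0)\ge N^{100}$. Let $\Lambda=\lceil Cr_0^4\rceil$, and let $r_1$ be the least integer with $H(r_1)\ge e^{4\Lambda}$. Then every $H$-local edit satisfies, with probability at least $1-1/N$,*
$$|x_i'-x_i|\le 1/N\qquad\text{for all } i \text{ with }\operatorname{dist}(i,F)>10\Lambda r_1 .$$

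For stretched-exponential $H$, this radius is polylogarithmic in $N$. The proof is in Appendix A.

### 4.2 Background Destruction

**Theorem 4.2.** *Let $H$ be a profile. There is an unbounded sequence of integers $d$ with the following property. Let $N$ be a square with $N\ge H(d)^{25}$ and $H(N)\le\exp(d^{1/13})$. Then there are a source, a target and a pixel $o$ such that:*

1. *the pixels other than $o$ have the same joint law under the source and the target;*
2. *the plain edit is $H$-local around $\{o\}$;*
3. *with probability tending to one as $d\to\infty$,*
$$\sum_{\operatorname{dist}(i,o)\ge\sqrt N/4}(x_i'-x_i)^2\ \ge\ \frac{N}{H(d)^{25}} .$$

By the first property, resampling $o$ alone would be a perfect edit. For a power law $H$, one can take $d$ polylogarithmic in $N$, and the flow causes error $N/\operatorname{polylog}N$. The proof is in Appendices B and C.

### 4.3 The Threshold

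**Corollary 4.3.** *Let $H$ be a profile.*

*(a) Suppose that, for every $C$, $H(H(r)^{1/C})\ge\exp(r^C)$ for large $r$. Then every $H$-local edit has total squared error at most $1/N$ beyond distance $N^{o(1)}$ from $F$, with probability $1-o(1)$.*

*(b) Suppose that, for every $C$, $H(H(r)^{C})\le\exp(r^{1/C})$ for large $r$. Then, along a sequence of $N$, some $H$-local one-pixel edit has total squared error at least $N^{1-o(1)}$ at distance $\sqrt N/4$ or more, with probability $1-o(1)$.*

To compare the two conditions, take a continuous increasing $\mathcal A$ with $\mathcal A(e^x)=\mathcal A(x)+1$. Let $H=\mathcal A^{-1}(\mathcal A+a)$ be the $a$-th iterate of the exponential, with $0<a\le1$. Since $\mathcal A(x^C)-\mathcal A(x)\to0$, case (a) holds for $a>1/2$ and case (b) for $a<1/2$.

The intuition is as follows. Condition (3) permits exceptional patches of radius $r$ as long as $H(r)\lesssim N$. Such a patch can amplify a perturbation by $\exp(r^{\Theta(1)})$. The edit reaches it with strength about $1/H(N)\approx1/H(H(r))$.

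## 5 Examples

Suppose that $X\in[-1,1]^N$. Suppose also that, under both prompts, the law of the background given $X_F$ is proportional to
$$\exp\Big(\sum_{i\sim j}J_{ij}(X_i,X_j)\Big)\prod_{i\notin F}\nu_i(dX_i), \tag{4}$$
with continuous nearest-neighbor potentials. The two foreground laws are arbitrary.

**Weak Coupling.** Assume that $\sup|J_{ij}|$ is below a small absolute constant. For $\operatorname{dist}(i,F)>r$, each of $D_i^S,D_i^T,D_i^r$ averages the same posterior mean over boundary values at distance $r$ from $i$. By the comparison theorem of Dobrushin (1970), they differ by $O(e^{-cr})$. Theorem 4.1 therefore covers Uni-Edit with any delay, any mask and any fixed guidance strength.

**Attractive Coupling.** Ising, quadratic and total-variation priors have supermodular potentials. For these, no decay assumption is needed. Let $\mathbb E^\pm$ denote expectation under (4) with $X_F\equiv\pm1$.

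**Proposition 5.1.** *If every $J_{ij}$ is supermodular and $0\le\omega_i\le1$, then every pixel satisfies*
$$\mathbb E|x_i'-x_i|\le\mathbb E^+X_i-\mathbb E^-X_i.$$
*No editor that produces the target law has a smaller worst-case error at any pixel.*

The proof is in Appendix D.

## 6 Conclusion

Mean-square locality of the denoiser protects the background above half-exponential decay and can fail to protect it below. The failure persists under exact inversion, so a better solver cannot remove it. Guarantees for data with power-law dependence must use further structure, such as attractiveness.

# Appendix

## A Proof of Theorem 4.1 and Corollary 4.3

**Lemma A.1.** *Let $\varphi:\mathbb R^q\to\mathbb R$ satisfy $\|\nabla^2\varphi\|\le K$. Let $Y=Y_0+g$ with $g$ standard Gaussian and independent of $Y_0$, and let $Y'$ be any random vector. Put $\zeta=\mathbb E\varphi(Y)^2+\mathbb E\varphi(Y')^2$. For each $t\in(0,1]$, we have $|\varphi(Y)-\varphi(Y')|\le M|Y-Y'|$ with $\mathbb EM\lesssim q(Kt+\sqrt\zeta/t)$.*

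*Proof.* Treating $|Y-Y'|\le t$ and $|Y-Y'|>t$ separately, we may take
$$M=|\nabla\varphi(Y)|+Kt+\big(|\varphi(Y)|+|\varphi(Y')|\big)/t.$$
Taylor's formula gives $|\partial_j\varphi(Y)|\le Kt+(|\varphi(Y+te_j)|+|\varphi(Y)|)/t$. A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E|\varphi(Y+te_j)|\le e^{t^2/2}\sqrt\zeta$. ∎

**Lemma A.2.** *Let $B$ be the ball of radius $r$ around $i$. Suppose that $\mathbb E^S[e^{|g_B|^2/4}\mid\xi_B]\le e^V$, where $V\ge1$ and $g=\xi-\lambda X$. Then $|D_i^r(\xi+u)-D_i^r(\xi)|\lesssim V|u_B|/\lambda$ for all $u$.*

*Proof.* Restrict all vectors to $B$. Replacing $\xi$ by $\xi+u$ tilts the posterior $P_0$ by $e^{-u\cdot g}$. Call the result $P_u$, and put $\sigma_u^2=\mathbb E_u|g|^2$. The entropy inequality and Jensen's inequality give
$$\sigma_u^2/4\le V+\mathrm{KL}(P_u\|P_0)\le V+|u|(\sigma_u+\sigma_0).$$
Hence $\sigma_u\lesssim\sqrt V+|u|$. We must bound $|\mathbb E_ug-\mathbb E_0g|$. For $|u|\ge1$, use $\sigma_u+\sigma_0$. For $|u|\le1$, the derivative in $u$ is minus a covariance matrix of norm $O(V)$. ∎

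*Proof of Theorem 4.1.* Let $u=\xi'-\xi$, and note that $r_1\ge r_0\ge\log N$. We first show that, with probability $1-O(N^{-5})$, all $i$ with $\operatorname{dist}(i,F)>r_1$ satisfy
$$|D_i^{r_1}(\xi')-D_i^{r_1}(\xi)|\le\mathcal L(\lambda)\max_{\operatorname{dist}(i,j)\le r_1}|u_j|,\qquad\int_0^1\mathcal L\le\Lambda. \tag{A.1}$$

Consider $D_i^{r_0}$ first. At each $\lambda$, Markov's inequality shows that Lemma A.2 applies to all $i$ with $V=O(r_0^2)$, except with probability $N^{-10}$. It gives an $\ell^\infty$ Lipschitz constant $O(r_0^3/\lambda)$. The constant $N^3$ is always valid. The exceptional times contribute at most $1$ to the integral, except with probability $N^{-7}$. The other times contribute $O(r_0^3\log N)$.

Next apply Lemma A.1 to $D_i^{r_1}-D_i^{r_0}$, with $q\le N$, $K=O(N^4)$ and $t=N^{-20}$. By (3), $\int\zeta\,d\lambda\le4N^{-99}$. Hence $\mathbb E\sum_i\int M_i\lesssim N^{-14}$, and $\sqrt N\int\max_iM_i\le1$ except with probability $O(N^{-13})$. This proves (A.1).

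By (3), except with probability $O(N^{-3})$, replacing both velocities by $D^{r_1}$ costs at most $\eta=N^2e^{-2\Lambda}$ at each such pixel after integration. Let $U_j(\lambda)$ be the largest $|u_i(\lambda)|$ over $\operatorname{dist}(i,F)>jr_1$. Then $U_0\le4N^2$, and
$$U_j(\lambda)\le\eta+\int_0^\lambda\mathcal L\,U_{j-1}.$$
Iteration gives $U_j(1)\le\eta e^\Lambda+4N^2\Lambda^j/j!$. At $j=10\Lambda$ this is below $1/N$. ∎

*Proof of Corollary 4.3.* (a) Fix $C\ge5$. Since $H(r_0-1)<N^{100}$, we have $H(N^{100/C})\ge\exp((r_0-1)^C)\ge e^{4\Lambda}$ for large $N$. Thus $4\Lambda\le r_1\le N^{100/C}+1$, and $C$ is arbitrary.

(b) In Theorem 4.2, take $N$ to be the least square above $H(d)^C$, and let $C\to\infty$ slowly. ∎

## B An Amplifying Patch

The notation of this appendix is independent of the main text.

### B.1 Construction

Let $n\to\infty$. Let $k$ and $m$ be integers asymptotic to $n^{1/10}$, with $m$ odd. Put
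$$L=\log n,\qquad\varepsilon=n^{-1/100},\qquad G=n^{1/50},\qquad d=(m+1)kn\asymp n^{6/5}.$$
A quantity is *tiny* if it is at most $\exp(-cn^{4/5})$ for some constant $c>0$. It is *negligible* if it is smaller than every power of $1/n$. "W.h.p." means with probability $1-o(1)$ over all randomness.

View points of $\mathbb R^d$ as matrices with $m+1$ rows in $\mathbb R^{kn}$. Write $\|u\|$ for the largest Euclidean norm of a row. Define
$$a_j=e_j+e_{j+1}\in\mathbb R^{m+1},\qquad \Sigma_j=\sum_{l=j}^ma_la_l^\top .$$
Let $u_*$ have constant rows with values $1,1,-1,-1,1,1,\dots$. Then $\Sigma_1u_*=2u_*$ and $|u_*|^2=d$.

We use $y=X+\sqrt s\,g$ and the time $\tau=101-s$. The flow is $\dot y=\frac12\nabla\log p(y)$, where $p$ is the density of $y$. *Stage $j$* is the interval $(j-1)/m\le\tau\le j/m$. In it, put
$$R=(\Sigma_j+sI)^{-1},\quad\theta=1-a_j^\top Ra_j,\quad\beta=\tfrac12|Ra_j|^2,\quad\mathcal I=-\tfrac12\log\theta .$$
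Then $\dot\theta=-2\beta$, and $\beta,\theta,1-\theta\asymp1$. The rows of $\Sigma_j$ sum to at most $4$. Power series therefore show that $R^{\pm1/2}$ and their time derivatives are bounded on $\ell^\infty$, and that
$$\|sR-I\|_{\infty\to\infty}\le1/24. \tag{B.1}$$

For each $j\le m$ and $i\le k$, draw two codebooks of independent standard Gaussian vectors in $\mathbb R^n$. Their sizes are $\lceil e^{n\mathcal I}\rceil$, evaluated at $\tau_j=(j-\frac23)/m$ for the first and at $(j-\frac13)/m$ for the second. Also draw independent Haar rotations $O_j$ of $\mathbb R^{kn}$.

Given these, let the $c_{ji}$ be independent. Each is uniform on its first codebook with probability $\varepsilon$, and uniform on its second otherwise. Let $\nu$ be the law of
$$X=\sum_{j=1}^ma_j\otimes C_j,\qquad C_j=O_j(c_{j1},\dots,c_{jk}).$$
Since $\mathcal I<1/50$, all codewords have norm at most $2\sqrt n$, except on an event of probability $e^{-cn}$ that we discard. Thus $|X|\lesssim\sqrt d$.

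**Proposition B.1.** *Let $y,y'$ both have law $\mathcal N(0,(\Sigma_1+102I)\otimes I)$, with the pair independent of the codebooks and rotations. Suppose that $y'-y=\Delta u_*$, where $|\Delta|\ge e^{-2m}$ w.h.p. Run the flow of $\nu$ from $s=102$ to $s=1$. Then the two endpoints are w.h.p. at distance $\gtrsim n^{-10}$.*

### B.2 Reduction to Independent Cells

Let $\nu_j$ be the law obtained by making $C_j,\dots,C_m$ standard Gaussian. Under $\nu_{j+1}$, condition on $C_1,\dots,C_{j-1}$, subtract their contribution, and undo $O_j$. The state splits into $k$ independent *cells*.

By Bayes' rule, the density of a cell relative to $\mathcal N(0,R^{-1}\otimes I)$ is
$$f(\mu)=\mathbb E_c\frac{\mathcal N(c;\mu,\theta I)}{\mathcal N(c;0,I)},\qquad\mu=a_j^\top Ry\in\mathbb R^n .$$
Its flow is $\dot y=-\frac12Ry+\frac12Ra_j\otimes\nabla\log f(\mu)$.

Let $y^0(\tau)=R(\tau)^{-1/2}R(\tau_s)^{1/2}y(\tau_s)$ be the free solution from the start $\tau_s$ of the stage. Put $b=a_j^\top Ry^0$ and $P=\int\nabla\log f(\mu)\,d\tau$. Variation of constants and integration by parts give
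$$y=y^0+\tfrac12Ra_j\otimes P+O\Big(\int|P|\Big),\qquad\mu=b+\beta P+O\Big(\int|P|\Big). \tag{B.2}$$
The first remainder is measured in $\|\cdot\|$. Both remainders are linear in $P$, so (B.2) also holds for differences of solutions.

Four facts connect this system to the flow of $\nu$. Error bounds are averaged over the codebooks.

**(R1) Hiding and decoding.** Let $\iota$ be the logarithm of the Gaussian ratio above, under the joint law in which $c$ is Gaussian. For a random codebook of size $K$ and any $t>0$, we use two standard bounds.

- The output is within total variation $\mathbb P(\iota>\log K-t)+e^{-t/2}$ of the Gaussian output (soft covering; Han & Verdú, 1993).
- Each codeword is decoded with error at most $\mathbb P(\iota\le\log K+t)+e^{-t}$ (Shannon, 1957).

Here $\iota$ is a sum of $n$ independent subexponential variables, each of mean $\mathcal I$. So a codebook is hidden at time $\delta$ before its threshold, and decodable at time $\delta$ after it, with error $O(e^{-cn\delta^2})$.

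Replace the layers one at a time, starting with the last. This shows that the noised laws of $\nu$ and $\nu_j$ are at tiny distance for $\tau\le(j-\frac56)/m$. Likewise, the second codebooks of layer $j$ can be made Gaussian for $\tau\le(j-\frac5{12})/m$. From the start of stage $j$, successive decoding recovers $C_1,\dots,C_{j-1}$ with tiny error.

**(R2) Velocities.** Suppose that two of our laws are at total variation distance $\zeta$ at a noise level $s_1\le102$. Then, for $s\ge s_1+1/d$, their denoisers differ in $L^1$ by at most $\operatorname{poly}(d)\sqrt\zeta$.

Indeed, let $E,\widetilde E$ be the two posterior means of the state $y_1$ at level $s_1$. Tweedie's formula gives $D-\widetilde D=\frac{s}{s-s_1}(E-\widetilde E)$. Moreover,
$$p_s(E-\widetilde E)=\int y_1\,\mathcal N(y;y_1,(s-s_1)I)\,(p_{s_1}-\widetilde p_{s_1})(dy_1)+(\widetilde p_s-p_s)\widetilde E.$$
Integrate and apply Cauchy–Schwarz. The required moments are polynomial, because our laws are Gaussian mixtures with means $O(\sqrt d)$ and bounded covariances.

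**(R3) Labels.** Suppose that a discrete label is decodable with tiny error. Then, except with tiny probability, the most likely label is constant along the trajectory. Conditioning on it changes the velocity by a tiny amount in time integral.

To see this, let $\pi_*$ be the largest posterior probability of a label. The change in velocity and $|\dot\pi_*|$ are both at most $\operatorname{poly}(d,|y|)(1-\pi_*)$. At every time, $\mathbb E(1-\pi_*)$ is tiny.

**(R4) Stability.** For $\nu$ or any $\nu_j$, a trajectory has the following property with probability $1-O(n^{-0.15})$. Every path with tiny initial error and tiny integrated velocity error stays at tiny distance from it for $1\le s\le102$.

We use the stochastic localization identity (see Eldan, 2020)
$$-\frac{d}{d(1/s)}\mathbb E|X-D|^2=\mathbb E\|\operatorname{Cov}(X\mid y)\|_F^2 .$$
Since $\mathbb E|X-D|^2\le sd$, it gives $\mathbb E\int\|\nabla^2\log p\|_{\rm op}\,ds\lesssim\sqrt d$. By Markov's inequality, the integral is at most $n^{3/4}$ with the stated probability. The third derivatives of $\log p$ are polynomially bounded, so Grönwall's inequality proves the claim.

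### B.3 One Cell

Make the second codebook Gaussian. With $K$ the size of the first,
$$f=1-\varepsilon+\sum_cw_c,\qquad w_c(\mu)=\frac\varepsilon K\,\frac{\mathcal N(c;\mu,\theta I)}{\mathcal N(c;0,I)} .$$
The *window* is the interval $|\tau-\tau_j|\le W:=L^2/\sqrt n$. We show that a codeword which only just captures the trajectory amplifies perturbations.

**Lemma B.2.** *Fix paths $b,h$ on the window. Suppose that $b$ and its first three derivatives are $O(\sqrt n)$, and that*
$$\big||b|^2-n(1-\theta)\big|\le L\sqrt n,\qquad|h(\tau_j)|=1,\qquad|\dot h|\lesssim1 .$$
*With probability $\gtrsim\varepsilon/G$ over the codebook, every continuous solution of*
$$\begin{aligned}\mu&=b+\beta P+O\big(\textstyle\int|P|+n^{-2}\big),&\dot P&=\nabla\log f(\mu),\\ U&=h+\beta Q+O\big(\textstyle\int|Q|+n^{-2}\big),&\dot Q&=\nabla^2\log f(\mu)\,U,\end{aligned} \tag{B.3}$$
*with $P=Q=0$ at the left end satisfies $\sup|Q|\ge G/L$.*

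*Proof.* For a codeword $c$, put $g=(c-b)/\sqrt\theta$ and $\ell(\tau)=\log w_c(b(\tau))$. Direct computation gives
$$\begin{aligned}\ell&=M+\sqrt\theta\,b\cdot g-\tfrac{1-\theta}2(|g|^2-n),\\ \dot\ell&=\tfrac\beta\theta(n-|g|^2)+g\cdot\dot b/\sqrt\theta,\\ \ddot\ell&=-2n\beta^2/\theta^2-|\dot b|^2/\theta+O\big(\big||g|^2-n\big|+|g\cdot\dot b|+|g\cdot\ddot b|\big).\end{aligned}$$
Here $M(\tau)=n(\mathcal I(\tau)-\mathcal I(\tau_j))+O(L\sqrt n)$ does not depend on $c$. At each time, we also have the change of measure
$$K\,\mathbb E_{c\sim\mathcal N(0,I)}[e^\ell\,Y]=\varepsilon\,\mathbb E_{g\sim\mathcal N(0,I)}[Y]. \tag{B.4}$$

**Step 1: Candidates.** Fix a large constant $A$, and write $\hat h=h/|h|$. At each time, consider a vector $g$ whose projection on $\operatorname{span}(b,\dot b,\ddot b,h)$ is $A\hat h$, with its norm chosen to make $\dot\ell=0$. The resulting value of $\ell$ is $M+O(A\sqrt n)$ and is continuous in time. It therefore vanishes at some $\tau_0=\tau_j+O(L/\sqrt n)$. A subscript $0$ denotes evaluation at $\tau_0$.

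Write $g_0=g_\parallel+\sqrt q\,e$, with $g_\parallel$ in that span and $e$ a unit vector orthogonal to it. Call $c$ a *candidate* if $|g_\parallel-A\hat h_0|\le1$ and $q$ is within a constant $C_1$ of the value that makes $e^{\ell_0}=n^{-1/2}$. A candidate has $q=n+O(A\sqrt n)$. With constants independent of $A$, it also satisfies
$$e^{\ell_0}\asymp n^{-1/2},\qquad\dot\ell_0=O(\sqrt n),\qquad\ddot\ell\asymp-n,\qquad\partial_q\ell\asymp-1. \tag{B.5}$$
The last two estimates hold throughout the window.

**Step 2: The other codewords.** Fix $e$. Let $\Pi$ be the projection on $\operatorname{span}(e,h_0)$, and put $T=\Pi+n^{-1/2}(I-\Pi)$. Let $e^\phi$ be $1-\varepsilon$ plus the sum of the other $K-1$ weights, and put $w_*=\sqrt{\varepsilon/n}$.

We claim that the following holds w.h.p., throughout the window. None of these codewords has $e^\ell>w_*$. At $b+v$ with $|T^{-1}v|\le1$,
$$|\phi|,\ |\nabla\phi|,\ \|\nabla^2\phi\,\Pi\|_{\rm op}\le\sqrt\varepsilon,\qquad\|\nabla^2\phi\|_{\rm op}\le\sqrt{\varepsilon n},\qquad|e\cdot\nabla\phi|\le n^{-1/2}+|v|. \tag{B.6}$$

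For Gaussian $g$, the variable $\ell$ contains an independent $\chi^2_{n-1}$ term, so its density is $O(n^{-1/2})$. If $Y$ has all moments bounded, Hölder's inequality gives
$$\mathbb E\big[e^{-|\ell-\log w_*|}\,|Y|\big]\le n^{-1/2+o(1)}. \tag{B.7}$$
Both $\dot\ell/\sqrt n$ and $e^{C|Tg|}$ have all moments bounded.

A codeword whose $\ell$ exceeds $\log w_*$ either starts above $\log w_*-1$ or crosses the interval between these two values. Count crossings by integrating $|\dot\ell|$. By (B.4) and (B.7), the expected number of such codewords is at most
$$(\varepsilon/w_*)\,n^{-1/2+o(1)}(1+W\sqrt n)=o(1).$$
We may therefore multiply each weight by a smooth cutoff $\chi(\ell)$, equal to $1$ below $\log w_*$ and to $0$ above $\log w_*+1$.

The mean of the truncated sum is $\varepsilon(1-1/K)\int\chi(\ell)\,\mathcal N(dc;b+v,\theta I)$. Its value, gradient and Hessian operator norm are $O(\varepsilon)$. By symmetry, its gradient at $v=0$ is parallel to $b$, and $|e\cdot b|/|b|\lesssim W^3$.

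For the fluctuation, put $v=Tz$, so that
$$w_c(b+v)=e^\ell\exp\big(Tg\cdot z/\sqrt\theta\big)\exp\big(-|Tz|^2/2\theta\big).$$
The last factor is deterministic and has bounded derivatives, so we omit it. Give a power series $\sum_l\langle S_l,z^{\otimes l}\rangle$ the Hilbert norm $(\sum_l4^l|S_l|^2)^{1/2}$. This norm controls two derivatives on $|z|\le1$, and $e^{a\cdot z}$ has norm at most $e^{2|a|}$.

By independence, (B.4) and (B.7), the centered sum has mean squared norm at most $\varepsilon w_*n^{-1/2+o(1)}$. Its time derivative satisfies the same bound with an extra factor $n$. Since $W^2n=L^4$, the Sobolev inequality in time bounds the norm by $\varepsilon^{3/4}n^{-1/2+o(1)}$ on the whole window, w.h.p. Returning from $z$ to $v$ gives (B.6).

**Step 3: A nearly critical codeword.** Put $\gamma=\beta_0n/\theta_0$ and $x^0=e^{\ell-\phi(b)}$. Call a candidate *special* if the other codewords satisfy the claim of Step 2 and
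$$J:=\int_{\rm window}\gamma x^0\,d\tau\in[1+1/G,\ 1+2/G].$$
The event of Step 2 does not depend on $q$. By (B.5), $J\asymp1$ at the central value of $q$, and $\partial_q\log J\asymp-1$. So, for large $C_1$, the admissible values of $q$ form an interval of length $\asymp1/G$.

At most one codeword is special, because a candidate exceeds $w_*$. The density of $q$ on the admissible interval is $\gtrsim n^{-1/2}$. By (B.4), a special codeword exists with probability
$$\gtrsim\varepsilon\sqrt n\cdot n^{-1/2}/G=\varepsilon/G.$$
Assume from now on that $c$ is special.

**Step 4: Capture.** Let $\pi=w_c/f$ and $x=\pi/(1-\pi)$, both evaluated at $\mu$. Put $p=\int\gamma\pi\,d\tau$ and $v=\mu-b$. Run the system until the first time $\tau_c$ at which $x=1$, $p=L$, $|T^{-1}v|=1$, or the window ends. Until then,
$$\dot P=\pi\frac{c-\mu}\theta+(1-\pi)\nabla\phi,\qquad\frac{c-\mu}\theta=\sqrt{n/\theta_0}\,e+O(L^2).$$
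By (B.3) and (B.6), the part of $v$ orthogonal to $e$ is $o(n^{-1/2})$, and
$$\sqrt{n/\theta_0}\;e\cdot v=p+O(L^3/\sqrt n).$$
Hence $|T^{-1}v|=o(1)$, and $x=x^0e^p(1+O(L^3/\sqrt n))$.

Now integrate $(e^{-p})^{\cdot}=-\gamma x(1-\pi)e^{-p}$, using $\int\gamma x^0\pi\lesssim L/\sqrt n$. With $S(\tau)=\int_\tau^{\tau_j+W}\gamma x^0$, we obtain
$$e^{-p}=S(\tau)-(J-1)+O(L^3/\sqrt n). \tag{B.8}$$
The left side is positive, so the system stops before the window ends. In both remaining cases $e^{-p(\tau_c)}\lesssim n^{-1/2}$, and thus $S(\tau_c)\asymp1/G$.

By (B.5), wherever $S\asymp1/G$ we have $-\dot\ell\asymp\sqrt{nL}$, and therefore $x^0\asymp\sqrt L/(G\sqrt n)$. Since $x\le1$, this rules out $p(\tau_c)=L$. Consequently $x(\tau_c)=1$ and
$$e^{p(\tau_c)}\asymp G\sqrt{n/L}.$$

Put $\Gamma=\exp\int\gamma\pi(1-\pi)\,d\tau$. While $S\ge3/G$, (B.8) gives $\pi\lesssim G/\sqrt n$. Afterwards, $\pi\lesssim e^{p-p(\tau_c)}$. Thus $\int\pi\,dp=O(1)$, and $\Gamma\asymp e^p$ up to time $\tau_c$.

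**Step 5: Amplification.** With $\zeta=(c-\mu)/\theta-\nabla\phi$,
$$\nabla^2\log f=\pi(1-\pi)\zeta\zeta^\top+(1-\pi)\nabla^2\phi-(\pi/\theta)I .$$
Let $Z=\sup_{\tau\le\tau_c}|Q|/\Gamma$. Then $U=h+\beta_0Q+O(W\Gamma Z+n^{-2})$, and $|\zeta\cdot h|\lesssim L^2$. Using (B.6), we get
$$\dot Q=\frac{\dot\Gamma}\Gamma\Big(e\cdot Q+\frac{\sqrt{n/\theta_0}}\gamma\,\zeta\cdot h\Big)e+\mathcal R,$$
where
$$|\mathcal R|\lesssim\frac{\dot\Gamma}\Gamma\Big(\frac{L^2\Gamma Z}{\sqrt n}+\frac{L^4}n\Big)+\sqrt\varepsilon+\sqrt{\varepsilon n}\,(W+\Gamma Z)+\pi(1+\Gamma Z).$$
Since $\log\Gamma\le L$ and $\int\pi\lesssim L/n$, we have $\int|\mathcal R|/\Gamma=o(n^{-1/2}+Z)$. Variation of constants gives
$$\frac Q\Gamma=\frac{\sqrt{n/\theta_0}}\gamma\,e\int(\zeta\cdot h)\,d(-1/\Gamma)+o(n^{-1/2}+Z).$$

Up to time $\tau_c$, the measure $d(-1/\Gamma)$ has mass $1-o(1)$ and density $O(\gamma x^0)$. By (B.5), this density has Gaussian tails on the scale $n^{-1/2}$ around $\tau_0$. Moreover,
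$$\zeta\cdot h=A/\sqrt{\theta_0}+O(1+\sqrt n|\tau-\tau_0|),$$
with a constant independent of $A$. For large $A$, the integral is therefore bounded at all times and is at least $1$ at $\tau_c$. Hence $Z=O(n^{-1/2})$, and $|Q(\tau_c)|\gtrsim\Gamma(\tau_c)/\sqrt n\asymp G/\sqrt L$. ∎

### B.4 Proof of Proposition B.1

Let $u=y'-y$ along the flow. The quantity $|u|/\sqrt s$ is nondecreasing in $\tau$. It therefore suffices to show that $\|u\|$ exceeds $n^{-10}$ at some time.

We show that, w.h.p., every stage has the following property. Suppose that $\|u\|\le n^{-10}$ throughout the stage, and that at its start
$$\|u\|\ge e^{-3m},\qquad|a_j^\top Ru|\ge\|u\|/200. \tag{B.9}$$
Then $\|u\|$ grows by a factor of at least $n^{1/300}$ during the stage, and (B.9) holds for the next stage.

This suffices. Before the first stage the flow is Gaussian up to a tiny error, so $u$ remains a multiple of $u_*$ up to a tiny error, and (B.9) holds. After $m$ stages the growth would contradict $\|u\|\le n^{-10}$.

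**Independence.** Run the flow of $\nu_j$ from the same two initial points to the start of stage $j$. By (R1), (R2) and (R4), the resulting reference points are w.h.p. at tiny distance from the true ones, for all $j$ at once. They are independent of layer $j$, and so are the earlier labels decoded from them under $\nu_j$.

By (R1) and (R3), these are the labels that the true trajectories follow. The two trajectories have the same labels, since $\|u\|\le n^{-10}$ and posterior log-odds are $O(\sqrt d)$-Lipschitz. Both therefore satisfy (B.2) up to tiny errors, with the free solutions computed from the reference points.

The reference residual is Gaussian up to tiny total variation. So, except with negligible probability, the path $b$ of every cell meets the assumptions of Lemma B.2. Let $\sigma$ be the initial value of $\|u\|$, and let $h_i$ be the difference of the two paths $b$ in cell $i$. Since $O_j$ is Haar, (B.9) gives, except with negligible probability,
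$$\|u_i(\tau_s)\|\lesssim\sigma/\sqrt k,\qquad|h_i|\asymp\sigma/\sqrt k,\qquad|\dot h_i|\lesssim\sigma/\sqrt k.$$
Given the reference points and $O_j$, the codebooks of the $k$ cells are independent. By Chernoff's bound, the event of Lemma B.2 occurs in $\gtrsim k\varepsilon/G$ cells, except with negligible probability.

**Applying the lemma.** Let $\Delta P_i$ and $\Delta\mu_i$ be the differences between the two trajectories in such a cell. In the first half of the stage, making the second codebook Gaussian costs a tiny error.

Before the window, (R1) and (R2) show that $\nabla\log f(\mu)$ is negligible in $L^2$ along both trajectories. Also, $\mu$ is Gaussian up to negligible total variation. The second and third derivatives of $\log f$ are $O(n^{3/2})$. Lemma A.1, applied coordinatewise, then shows that up to the window $P$ is negligible and $\Delta P_i$ is a negligible multiple of $|h_i|$, except with negligible probability.

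Inside the window, suppose first that $|\Delta\mu_i|\le n|h_i|$ throughout. Since $|\Delta\mu_i|\lesssim n^{-10}$, Taylor's formula shows that $U=\Delta\mu_i/|h_i(\tau_j)|$ satisfies (B.3). Lemma B.2 gives
$$\sup|\Delta P_i|\gtrsim G\sigma/(L\sqrt k). \tag{B.10}$$
If instead $|\Delta\mu_i|>n|h_i|$ at some time, (B.10) follows directly from (B.2).

**Passing to the next stage.** On the whole stage, with both codebooks present, $\nabla^2\log f\succeq-I/\theta$. Hence $\frac d{d\tau}|\Delta\mu_i|\ge-C\|u_i\|$, up to a tiny integrated error. The stage has length $1/m$, so (B.2) gives, for every cell,
$$\sup|\Delta P_i|\lesssim|\Delta P_i(\mathrm{end})|+\sigma/\sqrt k .$$
Let $\Delta P=O_j(\Delta P_1,\dots,\Delta P_k)$. Summing the squares in (B.10), we obtain
$$|\Delta P(\mathrm{end})|^2\gtrsim\varepsilon G\sigma^2/L^2=n^{1/100}\sigma^2/L^2 .$$
By (B.2) again,
$$u(\mathrm{end})=\tfrac12Ra_j\otimes\Delta P(\mathrm{end})+o(|\Delta P(\mathrm{end})|).$$
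This gives the growth factor.

Let $R'$ be the matrix $R$ of stage $j+1$. By (B.1), $a_{j+1}^\top R'Ra_j\ge0.8/s^2$ and $\|Ra_j\|_\infty\le1.05/s$. This gives (B.9) for the next stage. ∎

## C Proof of Theorem 4.2

Take $d,m,n,\nu,u_*$ from Appendix B, and put $\kappa=e^{-m}$. Since $m\asymp d^{1/12}$, we have $N\le H(N)\le e^m$. In particular, a tiny quantity stays tiny after multiplication by a power of $N$.

**The two laws.** Place $P=\lfloor N/(d^3H(d))\rfloor$ disjoint patches of $d$ pixels, each inside a square of side $\lceil\sqrt d\rceil$. Put the first next to $o$, and the others at distance at least $\sqrt N/4$ from $o$.

Let $A_1,\dots,A_P$ be independent with law $\nu$, and let $\varsigma$ be an independent fair sign. Under both prompts, set
$$X_{\text{patch }1}=A_1+\varsigma u_*,\qquad X_{\text{patch }l}=A_l+\kappa\varsigma u_*\quad(l\ge2).$$
Let $\eta$ be an independent $\mathcal N(0,2)$ variable conditioned on $|\eta|\le N/2$. The source has $X_o=\eta$, and the target has $X_o=\eta+\varsigma$. All other coordinates of $X$ are zero. Property 1 is immediate.

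**Locality.** Pixels outside the patches contribute nothing to (3). For $r\le d$, each patch pixel contributes $O(d)$, so the left side is $O(Pd^2/N)\le1/H(r)$.

For $r>d$, the first patch is excluded from the sum, and each other patch pixel sees its whole patch. Given $\varsigma$, a patch is independent of the rest. Thus $D_i^S,D_i^T,D_i^r$ are all averages of the denoisers of $A_l\pm\kappa u_*$, which differ by at most $\kappa\operatorname{poly}(d)$. The left side of (3) is then at most $e^{-m}\le1/H(N)$. It vanishes for $r>\sqrt N$. This proves property 2.

**The seed.** For $s\ge102$, (R1) and (R2) let us replace the $A_l$ and $\eta$ by Gaussians, at the cost of a tiny integrated error in (1). For each prompt $c\in\{S,T\}$, the law of $X$ becomes
$$\tfrac12\mathcal N(M^c,\Sigma)+\tfrac12\mathcal N(-M^c,\Sigma).$$
Here $M^T=M^S+e_o$, $\Sigma M^c=2M^c$, and $a:=|M^S|\asymp\sqrt d$.

The flow of this mixture is linear orthogonally to $M^c$. Along $M^c$, it is the monotone rearrangement. Let $z=\xi(0)$ and $\zeta^c=z\cdot M^c/|M^c|$. With $\Phi$ the normal distribution function, let $\Psi$ be the odd function given by
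$$\Psi(\zeta)=\Phi^{-1}(2\Phi(\zeta)-1)-\zeta\qquad(\zeta>0).$$
When $1/d\le|\zeta^c|\le\sqrt{\log d}$, the state $y^c$ at $s=102$ satisfies, up to a tiny error,
$$y^c-\operatorname{sign}(\zeta^c)M^c=(\Sigma+102I)^{1/2}z+\sqrt{104}\,\Psi(\zeta^c)\frac{M^c}{|M^c|}. \tag{C.1}$$

The same holds w.h.p. for the true flow. Indeed, (1) is nonexpansive backwards, so the true state is the image under the mixture flow of a latent at tiny distance from $z$. In the stated range, the right side of (C.1) has a polynomial local Lipschitz constant.

For each prompt, the right side of (C.1) has exactly the law $\mathcal N(0,\Sigma+102I)$, and it depends only on $z$. On a patch $l\ge2$, the two right sides differ by $\Delta u_*$, where
$$\Delta=\sqrt{104}\,\kappa\left(\frac{\Psi(\zeta^T)}{\sqrt{a^2+1}}-\frac{\Psi(\zeta^S)}a\right),\qquad\zeta^T=\frac{a\zeta^S+z_o}{\sqrt{a^2+1}} .$$
Hence $a^2\Delta/\kappa=\sqrt{104}\,\Psi'(\zeta^S)z_o+o_{\mathbb P}(1)$. The leading term has a fixed law. It is nonzero almost surely, because $\Psi$ is analytic and nonconstant on $(0,\infty)$. Thus $|\Delta|\ge e^{-2m}$ w.h.p.

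**The damage.** For $s\le102$, the sign $\varsigma$ is decodable from the first patch with tiny error. By (R3), each patch, after subtracting its shift, follows the flow of $\nu$ up to a tiny integrated error. By (R4) and Proposition B.1, each patch $l\ge2$ w.h.p. ends with $|x'-x|\gtrsim n^{-10}$. The shifts $\pm\kappa u_*$ are too small to affect this.

By Markov's inequality, w.h.p. this holds for at least half of the patches. The total squared error is then
$$\gtrsim Pn^{-20}\gtrsim\frac{N}{d^{20}H(d)}.$$
For large $d$ this exceeds $N/H(d)^{25}$. Finally, fix codebooks and rotations for which the conditional probability of this event is $1-o(1)$. This proves property 3. ∎

## D Proof of Proposition 5.1

Let $D^\pm$ be the denoisers with $X_F\equiv\pm1$. By the inequality of Holley (1974), the posterior under supermodular potentials is stochastically increasing in $X_F$ and in $\xi$. Hence the $D^\pm$ are coordinatewise nondecreasing, and $D^-\le D^S,D^T\le D^+$. The velocity in (2) obeys the same bounds.

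The comparison principle for cooperative systems places $\xi$ and $\xi'$ between the trajectories $\xi^\pm$ that start from $\xi(0)$. Therefore
$$\mathbb E|x_i'-x_i|\le\mathbb E[\xi_i^+(1)-\xi_i^-(1)]=\mathbb E^+X_i-\mathbb E^-X_i.$$
If the source has $X_F\equiv-1$ and the target has $X_F\equiv1$, every editor that produces the target law shifts the mean of pixel $i$ by exactly this amount. ∎

## E Limitations and Future Work

The results concern exact velocities in continuous time. The counterexample is a worst-case construction for the plain edit, and it makes no claim about natural images. It uses the averaging over pixels in (3), so a hypothesis imposed at every pixel could have a different threshold. The critical iterate $a=1/2$ is not decided.
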